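\documentclass[aps,prl,preprint]{revtex4-2}
\usepackage{amsmath,amssymb,bm}

\newcommand{\bn}{\bm{n}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bJ}{\bm{J}}
\newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cW}{{\cal W}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cB}{{\cal B}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathop{\rm Var}\nolimits}
\newcommand{\Cov}{\mathop{\rm Cov}\nolimits}
\newcommand{\av}[1]{\overline{#1}}
\newcommand{\oeps}{o_\epsilon}
\newcommand{\head}[1]{\medskip\noindent{\em #1.}\ }

\begin{document}

\title{Replica Symmetry of the Average Error Exponent for
Concatenated and List-Decoded Gallager Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study regular Gallager codes of any fixed connectivities
$K>C\ge2$ on the binary symmetric channel. The code is either
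supplemented by a positive fraction of dense random parity checks and
decoded by maximum likelihood, or decoded to a list of exponential
size. We prove that the ensemble-average error exponent, defined by an
upper limit of the error rate, equals the replica symmetric expression
of Kabashima, Sazuka, Nakamura and Saad at a solution of their saddle
point equations, with the number of replicas fixed by the entropy of
that solution. This holds for every flip rate, every positive fraction
of dense checks and almost every list rate, also where the exponent is
not convex. The least value over such solutions is thus a rigorous
lower bound. We show that it is exact if it is attained by a solution
whose messages are determined by the syndrome. In general we do not
identify which solution is selected.
\end{abstract}

\maketitle

Coding theory has received many predictions from statistical physics,
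and those which concern typical noise are gradually becoming theorems.
Predictions about rare noise, which govern the error rate of a long
but finite message, have been slower to follow. They involve a number
of replicas that is neither zero nor an integer, and a saddle point
that need not be the dominant one. In this Letter we prove a
prediction of this kind for Gallager's codes, without assuming that
the connectivity is large or that the noise is close to a threshold.

Below threshold, the block error rate of a good code falls
exponentially with its length. Gallager's bound on the exponent
contains a partition function raised to a real power
$\rho$~\cite{Gallager}. Kabashima, Sazuka, Nakamura and
Saad~\cite{KSNS} averaged this power over the ensemble of regular
low-density parity-check codes~\cite{Gallager_code}, using the replica
symmetric (RS) ansatz. They discarded the ferromagnetic saddle point,
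evaluated an exponent $E_{av}(\rho)$ at the remaining one, and found
that the best $\rho$ is that at which its entropy vanishes. Later
replica and cavity calculations~\cite{Skantzos,MoraRivoire} indicated
that this recipe gives the exponent itself, not only a bound.

Published rigorous work stops short of this. The bounds derived from
the average weight enumerator~\cite{Gallager_code,MillerBurshtein,Aji}
do not reach the RS values at finite connectivity. The RS formula for
the conditional entropy, which is the limit $\rho\to0$, has been
established under convexity or large-degree
assumptions~\cite{Montanari05,GMU,CKPZ}. Non-integer moments are
understood for the Sherrington--Kirkpatrick model~\cite{Talagrand},
and have been studied for codes as moments of
guesswork~\cite{Arikan,Tavakoli}. However, even an exact knowledge of
the moments determines only the convex hull of an exponent. Wherever
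$E_{av}>0$, the moments are dominated by the very saddle point that
Ref.~\cite{KSNS} discards.

We therefore analyze the error event directly. We show that the
instances responsible for it are replica symmetric, that their
probability is given by the RS functional, and that their true entropy
is the RS entropy. The last statement is what fixes $\rho$.

Some regularization is needed, since the average error rate of the
bare ensemble is only polynomially small, owing to rare codes with
light codewords~\cite{MillerBurshtein}. We allow either additional
dense parity checks or a list, of arbitrarily small rate $\lambda>0$.
The condition of vanishing entropy then becomes the condition that the
entropy equals $\lambda$.

\medskip

Fix $K>C\ge2$ and a flip rate $0<p<1/2$. A code has $M$ bits with $C$
sockets each and $CM/K$ checks with $K$ sockets each, where $K$
divides $M$. Its graph $G$ is a uniformly random matching of the two
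sets of sockets, and $\EE_G$ denotes the average over $G$. The noise
$\bzeta\in\{\pm1\}^M$ has independent components with $P(-1)=p$ and
$P(1)=1-p$, and $F=\frac12\ln[(1-p)/p]$. The syndrome is
$J_\mu=\prod_{i\in\mu}\zeta_i$. Write $|\bn|$ for the number of
components $-1$ of $\bn$. Let $\cN\ge1$ be the number of vectors $\bn$
which have the syndrome of $\bzeta$ and satisfy $|\bn|\le|\bzeta|$.

The maximum likelihood (ML) list decoder of size $e^{\lambda M}$, with
ties counted against it, has the exponent
\[
E_{\rm list}(\lambda)=-\limsup_{M\to\infty}\frac1M
\ln\Pr\{\cN>e^{\lambda M}\} .
\]
For $A\ge1$ we also define
\begin{equation}
Q_M=\EE_G\EE_{\bzeta}\min\{1,(\cN e^{-\lambda M})^A\},\qquad
E_A(\lambda)=-\limsup_{M\to\infty}\frac1M\ln Q_M .
\label{eq:Q}
\end{equation}
Since $\cN\ge1$, we have $0\le E_A(\lambda)\le A\lambda$.

The case $A=1$ is the average ML exponent of the code supplemented by
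$r=\lfloor\lambda M/\ln2\rfloor$ uniformly random parity checks.
Indeed, the $\cN-1$ rivals of $\bzeta$ pass these checks pairwise
independently, each with probability $2^{-r}$. The conditional error
rate is therefore within a constant factor of
$\min\{1,(\cN-1)2^{-r}\}$. Two given bits share all their checks with
probability $M^{-O(1)}$, so $\Pr\{\cN\ge2\}\ge M^{-O(1)}$. Replacing
$\cN-1$ by $\cN$ thus changes the average by at most a polynomial
factor.

We now describe the RS solutions. It will be useful to allow a general
check, with a finite set of outcomes $y$, each having a factor
$\psi_y(n_1,\ldots,n_K)$ and a weight $c_y$. The theorems concern the
parity check, for which $y=J=\pm1$, $c_J=1$ and
$\psi_J=(1+Jn_1\cdots n_K)/2$. For $\rho\ge0$ and $m=1+\rho$ put
\begin{gather}
z_v(\hat x_1,\ldots,\hat x_l)=\sum_{n=\pm1}P(n)^{1/m}
\prod_{\mu=1}^l\frac{1+n\hat x_\mu}2,\qquad
z_e(x,\hat x)=\frac{1+x\hat x}2,\nonumber\\
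z_c(y,x_1,\ldots,x_K)=\sum_{n_1,\ldots,n_K}\psi_y(n_1,\ldots,n_K)
\prod_{i=1}^K\frac{1+n_ix_i}2 .
\label{eq:z}
\end{gather}
A {\em solution} consists of $\rho$ and two probability laws
$\pi,\hat\pi$ on $[-1,1]$ which reproduce each other as follows.

(a) Define $\hat z$ and $\hat x$ by
$z_c(y,x_1,\ldots,x_{K-1},\cdot)=\hat z\,z_e(\cdot,\hat x)$. Then
$\hat\pi$ is the law of $\hat x$ under the probability measure
proportional to $c_y\hat z^m\prod_{i<K}\pi(dx_i)$. For the parity
check, $\hat z=1$ and $\hat x=Jx_1\cdots x_{K-1}$.

(b) The law of $x=\tanh(F/m+\sum_{\mu<C}\tanh^{-1}\hat x_\mu)$, under
the probability measure proportional to
$z_v^m\prod_{\mu<C}\hat\pi(d\hat x_\mu)$, is $\pi$.

Its value is
\begin{gather}
\Phi=\ln I_v+\frac CK\ln I_c-C\ln I_e,\label{eq:Phi}\\
I_v=\int z_v^m\,d\hat\pi^{\otimes C},\qquad
I_c=\sum_yc_y\int z_c^m\,d\pi^{\otimes K},\qquad
I_e=\int z_e^m\,d\pi\,d\hat\pi .\nonumber
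\end{gather}
After the gauge transformation $x\to\zeta x$, the quantity $-\Phi$
becomes the exponent $E_{av}$ of Ref.~\cite{KSNS}. A bar denotes the
average under the appropriate one of the three normalized integrands.
The normalized summands of $z_v$ and $z_c$ are the {\em beliefs} $b_v$
and $b_c$. The {\em entropy} of the solution is
\begin{equation}
s=\frac CK\,\av{H(b_c)}-(C-1)\,\av{H(b_v)} ,
\label{eq:s}
\end{equation}
where $H$ is the Shannon entropy in nats. We call the solution
{\em admissible} for $(A,\lambda)$ if $\rho\le A$ and
\begin{equation}
\rho\,(s-\lambda)=\min\{0,A(s-\lambda)\} .
\label{eq:adm}
\end{equation}
Thus $s=\lambda$ when $0<\rho<A$, while $s\ge\lambda$ at $\rho=0$ and
$s\le\lambda$ at $\rho=A$.

\head{Theorem 1} {\em Let $K>C\ge2$ and $0<p<1/2$.

(i) For every $A\ge1$ and $\lambda>0$ there is an admissible solution
with
\[
E_A(\lambda)=\rho\lambda-\Phi .
\]

(ii) Let $0<\lambda<(1-C/K)\ln2$ be a point at which the monotone
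function $E_{\rm list}$ is positive and differentiable. Then
$E_{\rm list}(\lambda)=\rho\lambda-\Phi$ for a solution with $\rho>0$
and $s=\lambda$.}

\medskip

For the converse direction we need the random tree of a solution. Cut
an edge of the infinite $(C,K)$ tree, and keep the branch on the side
of the bit, down to $L$ layers of checks. Put independent messages of
law $\pi$ on its leaves. Weight these messages and the outcomes by
$\prod c_y$ times the $m$th power of the partition function of the
branch, and propagate the messages to the root by the rules in (a) and
(b). These laws are consistent in $L$, again by (a) and (b), and
define the law $\Pi$ of an infinite branch. The law $\hat\Pi$ of a
branch rooted at a check is defined likewise. Independent branches may
be joined at a bit, a check or an edge, with the weights $z_v^m/I_v$,
$c_yz_c^m/I_c$ or $z_e^m/I_e$; all three give the same law on the
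whole tree.

Following Ref.~\cite{AB}, we call the solution {\em endogenous} if the
root message is $\Pi$-almost surely a function of the outcomes in the
branch. This holds, for instance, if $\pi$ is supported in $[-b,b]$
with $(C-1)(K-1)b^{K-2}<1$, because the recursion then contracts the
fields $\tanh^{-1}x$.

\head{Theorem 2} {\em Under the assumptions of Theorem~1(i), every
endogenous admissible solution satisfies
$E_A(\lambda)\le\rho\lambda-\Phi$.}

\medskip

By Theorem~1, the infimum of $\rho\lambda-\Phi$ over admissible
solutions is a lower bound on the exponent. By Markov's inequality it
is also a lower bound for almost every code. It is the exact average
exponent if it is attained by an endogenous solution, or if it equals
the ferromagnetic value $A\lambda$.

The exponent is in general not convex. Take $K=6$, $C=3$ and
$0.05\le p\le0.09$. For small $\delta$, the mean number of codewords
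lighter than $\delta M$ is at most polynomial. Heavier ones compete
with exponentially small probability, by the first moment estimate
behind the threshold $0.0915$ of Ref.~\cite{Aji}. Hence
$E_1(\lambda)=\lambda$ for small $\lambda$. On the other hand, the
rate exceeds the cutoff rate, so the mean of $\cN$ grows
exponentially~\cite{Arikan} and $E_1(\ln2)<\ln2$. No convex function
has both properties, whereas the exponent obtained from
$\min\{1,t\}\le t^\rho$ by optimizing $\rho$ is convex in $\lambda$.

The proofs draw on several known ideas. Representing a free energy as
a critical value, when no variational principle is available, follows
Chen and Mourrat~\cite{ChenMourrat}; the use of a contact point comes
from Ref.~\cite{Mourrat}. Step~3 below is a version of the pinning
lemma~\cite{Montanari08,CKPZ} for powers larger than one. Step~4 is
related to Ref.~\cite{CP}, and Step~5 is the cavity scheme of
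Ref.~\cite{ASS}. The counting formula is that of
Refs.~\cite{Bowen,BC}, and Step~6 adapts the idea of Ruelle's entropy
inequality~\cite{Ruelle}. No interpolation inequality is used.

\head{Counting labellings} Give each socket a label from a finite set,
and call the labelling compatible with $G$ if matched sockets agree.
Prescribe the empirical laws of the $C$-tuples at bits and of the
$K$-tuples at checks, with a common one-socket marginal. Let
$H_v,H_c,H_e$ be the three entropies. By Stirling's formula, the mean
number of compatible labellings with these laws is
\begin{equation}
\exp[M\Sigma+O(\ln M)],\qquad \Sigma=H_v+\frac CKH_c-CH_e .
\label{eq:count}
\end{equation}

We evaluate $\Sigma$ on the tree of a solution. Let $Y$ be a
finite-valued description of a branch rooted at a bit. For a branch
rooted at a check, let $\hat Y$ consist of the outcome and the $K-1$
descriptions $Y$ below it. Descriptions are taken up to reordering of
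sockets. Label each edge by $(Y,\hat Y)$ and by $k\ge0$ values of its
bit; at each node these are $k$ independent samples from the belief.
Call the resulting exponent $\Sigma_k$.

The $C$ descriptions entering a bit have a density, relative to
$\hat\Pi^{\otimes C}$, equal to the conditional mean of $z_v^m/I_v$.
If the descriptions determine the messages, their entropy is therefore
\[
-C\,\av{\ln\hat\Pi(\hat Y)}-m\,\av{\ln z_v}+\ln I_v .
\]
The corresponding entropies at a check and on an edge are
\begin{gather*}
-K\,\av{\ln\Pi(Y)}-\av{\ln c_y}-m\,\av{\ln z_c}+\ln I_c ,\\
-\av{\ln\Pi(Y)}-\av{\ln\hat\Pi(\hat Y)}-m\,\av{\ln z_e}+\ln I_e .
\end{gather*}
The terms in $\Pi$ and $\hat\Pi$ cancel in $\Sigma$. The descriptions
leaving a check add no entropy. Those leaving a bit add at most
$CH^*$, where $H^*$ is the entropy of an outgoing $Y$ given the $C-1$
descriptions $\hat Y$ below it. The $k$ samples add $ks$.

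Write each $\ln z$ as the entropy of its normalized summands plus the
mean logarithm of a summand. The terms containing messages cancel, and
\[
\av{\ln z_v}+\frac CK\,\av{\ln z_c}-C\,\av{\ln z_e}
=s+\frac1m\,\av{\ln P(n)}+\frac CK\,\av{\ln\psi_y} ,
\]
where bars now include the average over the beliefs. Consequently
\begin{gather}
\Sigma_k\le\Phi-U+(k-m)s+CH^*+{\rm err},\label{eq:Sigma}\\
U=\av{\ln P(n)}+\frac CK\left(m\,\av{\ln\psi_y}+\av{\ln c_y}\right),
\nonumber
\end{gather}
with equality if $H^*=0$. The error term accounts for the descriptions
determining the messages only approximately. By martingale
convergence, it tends to zero along an increasing sequence of
descriptions that determine the message in the limit. By continuity,
it also tends to zero if $\psi_y>0$ and $Y$ determines the message
with a uniformly vanishing error.

\head{Proof of Theorem 2} Let $Y$ be the syndrome of the branch down
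to depth $L$. Then $H^*=0$ and $U=\av{\ln P(n)}$. By endogeny,
$\Sigma_k\to\Phi-U+(k-m)s$ as $L\to\infty$.

Fix $L$, and approximate the laws for $k=1$ by consistent rational
laws with the same supports. These are empirical laws for infinitely
many $M$. A compatible labelling is determined by a vector $\bn$, and
its marginal for $k=0$ by the syndrome of $\bn$. By (\ref{eq:count}),
on average $e^{M\Sigma_1}$ vectors are shared among at most
$e^{M\Sigma_0}$ syndromes, up to polynomial factors. Hence at least
half of the pairs $(G,\bn)$ lie in a class of
$M^{-O(1)}e^{M(\Sigma_1-\Sigma_0)}$ or more vectors with a common
syndrome. All these vectors have the same weight, and their
probability is $e^{MU}$ up to the rational approximation. Refining the
approximation and letting $L\to\infty$ gives
\[
-E_A(\lambda)\ge\Phi-\rho s+\min\{0,A(s-\lambda)\}=\Phi-\rho\lambda .
\qquad\square
\]

\head{Proof of Theorem 1} Write $E=E_A(\lambda)$. We fix a small
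$\epsilon>0$ and a reference length $M_0\to\infty$. Constants in
$O(\cdot)$, and the word ``bounded'', may depend on $\epsilon$. The
symbol $\oeps$ denotes a quantity which, for large $M_0$, is bounded
by a function of $(\epsilon,K,C,p,A,\lambda)$ that vanishes as
$\epsilon\to0$.

\head{Step 1: smoothing} Let a check have the {\em plain} outcomes $J$
and the {\em marked} outcomes $(J,o)$, where $o\in\{\pm1\}^K$, with
\[
\psi_J=\frac{1+(1-\epsilon)Jn_1\cdots n_K}2,\quad c_J=1,\qquad
\psi_{J,o}=\psi_J\prod_{i=1}^K\frac{1+o_in_i/2}2,\quad c_{J,o}=e^\xi .
\]
An {\em instance} is a graph $G$ together with outcomes $\by$, and $T$
is its number of marked checks. For real parameters $W,\Lambda,\xi$
put
\begin{gather}
Z=\sum_{\bn}e^{-(|\bn|-W)^2/(\epsilon M_0)}\prod_\mu\psi_{y_\mu},
\qquad u=\frac{\ln Z-\Lambda}{M_0},\nonumber\\
\cW=P_W\,e^{\xi T}Z\,e^{M_0g(u)},\qquad
a(M,W,\Lambda,\xi)=\ln\EE_G\sum_{\by}\cW ,
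\label{eq:weight}
\end{gather}
where $P_W=(1-p)^Me^{-2FW}$ and
$g(u)=\epsilon u-(A-\epsilon)\epsilon\ln(1+e^{-u/\epsilon})$. The
derivative $g'$ decreases strictly from $A$ to $\epsilon$, and $g''$
is bounded. Both $g(u)$ and $ug'(u)$ differ from $\min\{0,Au\}$ by at
most $\epsilon(\max\{u,0\}+A)$.

Suppose that $M_0/2\le M\le2M_0$, $|\Lambda-\lambda M|\le A\epsilon
M_0$ and $0\le\xi-\ln\epsilon\le1$. We claim that
\begin{equation}
\max_Wa=\ln Q_M+\oeps M_0 .
\label{eq:smooth}
\end{equation}
Let $f(Z)=Z\min\{1,(Ze^{-\lambda M})^A\}$. Since $Z\le2^M$, we may
replace $Ze^{M_0g(u)}$ by $f(Z)$. The ratio $f(Z)/Z$ is nondecreasing,
so $f$ is superadditive. Also $t^{A+1}f(Z)\le f(tZ)\le tf(Z)$ for
$t\le1$, so $f$ is within a factor $A+1$ of the convex function
$\int_0^Zf(t)\,dt/t$. We remove the three modifications in turn.

First, summing $Z$ over the variables $o$ gives the partition function
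without marks. By superadditivity, the marks multiply
$\sum_{\by}e^{\xi T}f(Z)$ by a factor between $1$ and
$(1+e^\xi)^{CM/K}$.

Second, the soft checks average the partition functions of the exact
checks with a doubly stochastic kernel, whose diagonal entries are
$(1-\epsilon/2)^{CM/K}$. This multiplies $\sum_{\bJ}f(Z)$ by at least
$(1-\epsilon/2)^{(A+1)CM/K}$ and, by Jensen's inequality, at most
$A+1$.

Third, let $N_{\bJ,w}$ count the vectors of syndrome $\bJ$ and weight
$w$. For exact checks,
$Z=\sum_wN_{\bJ,w}e^{-(w-W)^2/(\epsilon M_0)}$. This is at least
$N_{\bJ,W}$ for integer $W$. For every real $W$,
\[
P_Wf(Z)\le(M+1)^{A+1}e^{\epsilon F^2M_0}\sum_wP_wf(N_{\bJ,w}) .
\]
Finally, $Q_M$ lies between $\EE_G\sum_{\bJ,w}P_wf(N_{\bJ,w})$ and
$(M+1)^{A+1}$ times this quantity. For the upper bound, compare the
term $w$ of $Q_M$ with the weight $w'\le w$ having the largest
$N_{\bJ,w'}$, and use $P_{w'}\ge P_w$. This proves (\ref{eq:smooth}).

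\head{Step 2: choice of parameters} Let $M_0$ run through a sequence
attaining the upper limit in (\ref{eq:Q}). Choose
$M\in[M_0/2,2M_0]$, divisible by $K$, and real $W,\Lambda,\xi$ so as
to maximize
\[
a+EM-\frac{(M-M_0)^2}{M_0}-\frac{(\Lambda-\lambda M)^2}{\epsilon M_0}
-M_0(\xi-\ln\epsilon)^2 .
\]
We have $|\partial_\Lambda a|\le A$ and $0\le\partial_\xi a\le CM/K$,
and $a\to-\infty$ as $|W|\to\infty$. Hence a maximizer exists and
satisfies the hypotheses of (\ref{eq:smooth}). Comparison with
$M=M_0$ gives
\begin{equation}
a/M=-E+\oeps,\qquad M/M_0=1+\oeps .
\label{eq:value}
\end{equation}
With $\alpha=-E+2(M-M_0)/M_0=-E+\oeps$, maximality also gives
\begin{equation}
a(M\pm K,W,\Lambda\pm K\lambda,\xi)-a(M,W,\Lambda,\xi)
\le\pm K\alpha+o(1) .
\label{eq:contact}
\end{equation}

Let $\PP$ be the law on instances proportional to $\cW$, with mean
$\EE$ and variance $\Var$. Let $\langle\cdot\rangle$ and $\Cov$ refer
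to the Gibbs measure defined by $Z$. Put $m'=1+g'(u)$ and
$h=2(|\bn|-W)/(\epsilon M_0)$. The condition $\partial_Wa=0$ reads
$\EE\,m'\langle h\rangle=2F$. It implies that $W=O(M)$, that $h$ is
bounded, and that $|\ln\cW|=O(M)$. The second-order conditions in
$\Lambda$, $W$ and $\xi$ give respectively
\begin{gather}
\Var m'=O(1/M),\qquad
\Var(m'\langle h\rangle)+\EE\,m'\Cov(h,h)=O(1/M),\nonumber\\
\Var T\le2M_0 .
\label{eq:second}
\end{gather}
Pass to a subsequence along which $M/M_0$, $W/M$, $\Lambda/M$, $a/M$,
$\xi$ and $\EE\,m'$ converge. Then, in probability,
\begin{equation}
m'\to m=1+\rho,\qquad h\to2F/m,\qquad \frac1M\ln Z\to S ,
\label{eq:limits}
\end{equation}
where $\rho\in[\epsilon,A]$ and $S$ are constants. The last limit
holds because $u$ is bounded and $g'$ is strictly monotone. By the
properties of $g$,
\begin{equation}
\frac{M_0}M\,g(u)=\rho(S-\lambda)+\oeps
=\min\{0,A(S-\lambda)\}+\oeps .
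\label{eq:slack}
\end{equation}
We shall often use the following consequence of $g''$ being bounded.
If $Z$ is multiplied by a factor $t$ with $|\ln t|$ bounded, then
$Ze^{M_0g(u)}$ is multiplied by $t^{m'}(1+O(1/M))$.

\head{Step 3: decay of correlations} Consider the $K$-tuples of bits
at two checks $\mu,\nu$. Let $d_{\mu\nu}$ be the total variation
distance between their joint Gibbs law and the product of its two
marginals. We claim that
\begin{equation}
\EE\sum_{\mu,\nu}d_{\mu\nu}^2=O(M) .
\label{eq:decay}
\end{equation}

For a plain check put $\chi_{\mu,o}=\prod_{i\in\mu}(1+o_in_i/2)/2$,
and define
\begin{gather*}
p_\mu(o)=\langle\chi_{\mu,o}\rangle,\qquad
p_{\mu\nu}(o,o')=\langle\chi_{\mu,o}\chi_{\nu,o'}\rangle,\\
f_\mu=\sum_op_\mu^{m'},\qquad f_{\mu\nu}=\sum_{o,o'}p_{\mu\nu}^{m'} .
\end{gather*}
Marking one or two plain checks gives
\[
\EE\,T=e^\xi\,\EE\sum_\mu f_\mu+O(1),\qquad
\EE\,T(T-1)=e^{2\xi}\,\EE\sum_{\mu\ne\nu}f_{\mu\nu}+O(M),
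\]
with sums over plain checks. Since $m'\ge1+\epsilon$, the function
$t^{m'}$ is uniformly convex on $[4^{-2K},1]$. Hence, for some $c>0$,
\[
f_{\mu\nu}\ge f_\mu f_\nu+m'\Cov(\varphi_\mu,\varphi_\nu)
+c\,\|p_{\mu\nu}-p_\mu\otimes p_\nu\|^2,\qquad
\varphi_\mu=\sum_op_\mu(o)^{m'-1}\chi_{\mu,o} .
\]
With the diagonal terms included, the covariances sum to a variance,
which is nonnegative. Also
$\EE(\sum f_\mu)^2\ge(\EE\sum f_\mu)^2$. The bound on $\Var T$
therefore gives
$\EE\sum\|p_{\mu\nu}-p_\mu\otimes p_\nu\|^2=O(M)$. The kernel from
bits to $o$ is invertible, so (\ref{eq:decay}) holds for the plain
checks.

Removing the marks of $\mu$ and $\nu$ changes $\cW$ by a bounded
factor. It reweights the law of the two tuples by a product of
functions bounded above and below, and so it also changes $d_{\mu\nu}$
by a bounded factor. This proves (\ref{eq:decay}) in full.

Let $\varphi$ be any function of $\bn$, and $\varphi_\mu$ any function
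of the tuple at $\mu$. Bounding the largest eigenvalue of a covariance
matrix by its Hilbert--Schmidt norm gives
\[
\mathop{\rm avg}_\mu\Cov(\varphi,\varphi_\mu)^2\le\Cov(\varphi,\varphi)
\Big[\mathop{\rm avg}_{\mu,\nu}\Cov(\varphi_\mu,\varphi_\nu)^2\Big]^{1/2}.
\]
Together with (\ref{eq:decay}), this yields the following.

(D) Under the Gibbs measure, the tuple at a uniformly random check is
asymptotically independent of any bounded number of bits chosen
beforehand.

\head{Step 4: the saddle point equations} By a ball we mean the
subgraph within a fixed distance of a bit or a check, whose outermost
nodes are checks. Its boundary edges lead from these checks to bits
outside. Let $\cB$ be the union of a bounded number of balls with
independent uniform centres.

With $\PP$-probability $1-o(1)$, the balls and their boundary bits
form disjoint trees. To see this, expose a uniform graph edge by edge.
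Apart from the last $\eta M$ edges, each closes a cycle of bounded
length with probability $O(1/M)$. Hence $2\eta M$ edges do so only
with superexponentially small probability (compare Lemma~2.2 of
Ref.~\cite{DMSS}). The density of $\PP$ relative to the uniform graph
is at most $e^{O(M)}$, so this remains negligible under $\PP$.

We claim that, when $\cB$ is deleted, its boundary bits are
asymptotically independent. Let $e_1,\ldots,e_r$ be the boundary
edges, and choose $e_1',\ldots,e_r'$ uniformly at random. By (D), the
tuples at the checks of the $e_l'$ are asymptotically independent of
each other and of the bits in and around $\cB$. Now delete $\cB$ and
detach each $e_l'$ from its bit, giving the check a fresh spin
instead. Since $h$ is asymptotically constant, this reweights the
Gibbs measure by a product of bounded functions of those separate
groups. The bits of the $e_l'$ thus remain asymptotically independent.

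Exchange the bits of $e_l$ and $e_l'$ for all $l$. This is an
involution, changes $\cW$ by a bounded factor, and leaves the detached
system unchanged. Hence the bits of the $e_l$ are asymptotically
independent as well. Reattaching the $e_l'$ does not affect their
limiting law, which proves the claim.

For an edge $e$, let $x_e$ and $\hat x_e$ be the magnetizations of the
bit and of the fresh spin when $e$ alone is detached. They are bounded
away from $\pm1$, and are continuous functions of the outcome and of
the Gibbs law of the tuple at the check of $e$. By (\ref{eq:limits}),
the Gaussian factor in $Z$ acts on a bit of $\cB$ as a weight
proportional to $P(n)^{1/m}$. The Gibbs law on $\cB$ is therefore
asymptotically that of a forest with independent boundary messages
$\bx=(x_{e_l})$, and the interior messages obey the propagation rules.
Moreover,
\begin{equation}
\cW=\cW_-\Big(\prod_{\mu\in\cB}c_{y_\mu}\Big)\,
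z_\cB(\by,\bx)^m\,(1+o(1)) .
\label{eq:local}
\end{equation}
Here $\cW_-$ is the weight of the instance with $\cB$ deleted, and
$z_\cB$ is the partition function of the forest, with the bit weights
$P(n)^{1/m}$. The same formula holds when any other bounded forest is
attached to the same boundary sockets.

Let $\cL$ be the collection of empirical laws of outcomes and
messages, one law $\cL_\cB$ for each shape of ball, and let $\cL_e$ be
the empirical law of $(x_e,\hat x_e)$. Since $\cL$ ranges over a
compact space, we may assume that it converges in distribution. By
(D), a bounded modification of the instance changes $\cL$ by $o(1)$.

Apply (\ref{eq:local}) to one ball together with the checks of
$e_1',\ldots,e_r'$, before and after the exchange and a change of the
outcomes in the ball. Test against continuous functions of $\cL$ and
of the local data. Almost surely in the limit, the measure
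\[
\frac{\cL_\cB(\by,d\bx)}{z_\cB^m\prod c_{y_\mu}}\;
\prod_{l=1}^r\frac{\cL_e(dx_l',d\hat x_l')}{z_e(x_l',\hat x_l')^m}
\]
is then independent of $\by$ and symmetric under
$\bx\leftrightarrow\bx'$. Let $\pi$ be the normalized $x$-marginal of
$z_e^{-m}\cL_e$. It follows that
\begin{equation}
\cL_\cB(\by,d\bx)\propto\Big(\prod c_{y_\mu}\Big)\,z_\cB^m
\prod_{l=1}^r\pi(dx_l) .
\label{eq:tree}
\end{equation}
For a single check, this gives $\cL_e\propto z_e^m\,\pi\otimes\hat\pi$
with $\hat\pi$ as in (a). For a {\em star}, meaning a bit with its $C$
checks, it gives $\cL_e\propto z_e^m\,\pi'\otimes\hat\pi$, where
$\pi'$ is obtained from $\hat\pi$ by (b). Hence $\pi'=\pi$. Almost
every limit $\cL$ is thus the tree of a solution for the smoothed
check.

\head{Step 5: the value} Deleting $C(K-1)$ checks from the ensemble of
length $M$ frees $KC(K-1)$ sockets. Attaching $K$ stars to them gives,
up to relabelling, the ensemble of length $M+K$ conditioned on an
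event of probability $1-o(1)$.

Summed over its outcomes and integrated against $\pi$, the factor in
(\ref{eq:local}) is $I_c$ for a check and $I_v(I_c/I_e)^C$ for a star.
Furthermore,
\[
\frac{[I_v(I_c/I_e)^C]^K}{I_c^{\,C(K-1)}}=e^{K\Phi} ,
\]
and increasing $\Lambda$ by $K\lambda$ contributes
$e^{-K\rho\lambda+o(1)}$. Replace $C(K-1)$ random checks by $K$ stars,
or $K$ random stars by $C(K-1)$ checks. Equations (\ref{eq:local}) and
(\ref{eq:tree}) give
\[
\liminf\,e^{a(M\pm K,W,\Lambda\pm K\lambda,\xi)-a(M,W,\Lambda,\xi)}
\ge\EE\,e^{\pm K(\Phi-\rho\lambda)} ,
\]
where the mean is over the limit $\cL$. By (\ref{eq:contact}),
$\EE\cosh K(\Phi-\rho\lambda-\alpha)\le1$. Hence, almost surely,
\begin{equation}
\Phi-\rho\lambda=\alpha=-E+\oeps .
\label{eq:cavity}
\end{equation}

\head{Step 6: describing the messages} It remains to identify $S$ with
the entropy $s$. For this we need finite descriptions $Y$ whose excess
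entropy $H^*$ is under control.

Regard the root message $x$ of a branch as a function of the messages
$x_j$ lying $L$ layers below, and put
$\kappa_L=\av{\sum_j(\partial x/\partial x_j)^2}$. Within the branch,
$\partial x/\partial x_j$ is the covariance of the root bit and $n_j$,
divided by $1-x_j^2$. Attaching the rest of the tree reweights the
root bit alone, and changes this covariance by a bounded factor. By
(\ref{eq:decay}) and Fatou's lemma, $\sum_L\kappa_L$ has a finite
mean. Hence $\kappa_L\to0$ almost surely. From now on we fix an $\cL$
in the support of the limiting distribution which has all the almost
sure properties found so far.

Let $q$ be a large integer. Round each message $x_e$ down to a grid of
mesh $q^{-2}$, shifted so as to avoid the atoms of $\pi$. Then add
$V_e$ grid steps, where the $V_e$ are independent and uniform on
$\{0,\ldots,q-1\}$. Let $Y$ consist of the outcomes and of these
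perturbed messages in the branch, from the root down to depth $L$. It
determines the root message to within $O(1/q)$, so the error term in
(\ref{eq:Sigma}) vanishes as $q\to\infty$.

The only part of an outgoing $Y$ not contained in the descriptions
below it is its root value. Predict this value by centring the
perturbed messages at depth $L$ and propagating them to the root. By
Taylor's formula the prediction error, in grid steps, is $V_e+V'$,
where the integer $V'$ is independent of $V_e$ and
\[
V'=-\sum_j\frac{\partial x}{\partial x_j}\Big(V_j-\frac{q-1}2\Big)
+O_L(1) .
\]
The $V_j$ are independent, so $|V'|$ has mean at most
$q\sqrt{\kappa_L}+O_L(1)$.

The number $V_e+V'$ is specified by its residue modulo $q$ and by the
integer $\lfloor(V_e+V')/q\rfloor$. The latter has mean modulus
$\av{|V'|}/q$. The entropy of an integer variable tends to zero with
its mean modulus. Therefore
\begin{equation}
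\limsup_{L\to\infty}\,\limsup_{q\to\infty}\,(H^*-\ln q)\le0 .
\label{eq:Hstar}
\end{equation}

\head{Step 7: the entropy} Consider the instances whose empirical laws
lie in a small neighbourhood of $\cL$, for which $M^{-1}\ln Z$ is
close to $S$ and $\sum d_{\mu\nu}^2\le M^{3/2}$. Their
$\PP$-probability stays bounded away from zero.

We first compute their weight. By (\ref{eq:limits}), the fraction of
flipped bits is $W/M+\oeps$, so
$M^{-1}\ln P_W=\av{\ln P(n)}+\oeps$. Next, $\av{\ln\psi_y}=\oeps$.
Indeed $z_c\le1$ and $I_c\ge2^{-A}$, while $\psi_J\ln\psi_J=\oeps$ for
a plain outcome and $c_y=\oeps$ for a marked one. Using
(\ref{eq:slack}), these instances satisfy
\[
M^{-1}\ln\cW=U+mS-\rho\lambda+\oeps .
\]
By (\ref{eq:value}) and (\ref{eq:cavity}),
$a/M=\Phi-\rho\lambda+\oeps$. The mean number of such instances per
graph is therefore at least $\exp[M(\Phi-U-mS+\oeps)]$.

Label each of them as in Step~6, and add $k$ independent Gibbs
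samples. The variables $V_e$ are independent and the $d_{\mu\nu}$ are
small on average. By Chebyshev's inequality, the empirical laws of the
labels are then close to those on the tree, with probability $1-o(1)$.
There are $q^{CM}$ choices of the $V_e$, and no vector has Gibbs
probability above $1/Z$. Each instance thus yields at least
$\frac12q^{CM}Z^k$ compatible labellings with such laws. Different
outcomes yield different labellings.

There are only polynomially many empirical laws. Shrinking the
neighbourhood, we obtain from (\ref{eq:count})
\[
\Phi-U+(k-m)S+C\ln q\le\Sigma_k+\oeps .
\]
Insert (\ref{eq:Sigma}) and (\ref{eq:Hstar}). This gives
$(k-m)(S-s)\le\oeps$ for each fixed integer $k\ge0$. Taking $k=0$ and
$k=\lceil A\rceil+2$, we conclude that
\begin{equation}
S=s+\oeps .
\label{eq:entropy}
\end{equation}

\head{Step 8: conclusion} Let $\epsilon\to0$ along a sequence for
which $\rho$, $\pi$ and $\hat\pi$ converge. The smoothed check tends
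to the parity check. In (a), (b), (\ref{eq:Phi}) and (\ref{eq:s}), a
message or belief can be discontinuous only where its weight vanishes,
so all the integrands are continuous. The limiting $\hat\pi$ is
symmetric under $\hat x\to-\hat x$, and so the normalizations are
positive by Jensen's inequality. The limit is therefore a solution for
the parity check, and $\Phi$ and $s$ converge to its value and
entropy. By (\ref{eq:cavity}) it has $\rho\lambda-\Phi=E$. By
(\ref{eq:slack}) and (\ref{eq:entropy}) it is admissible. This
proves~(i).

For (ii), note first that $E_{\rm list}$ is finite in the stated
range, because a heaviest vector of any coset has
$\cN\ge2^{M(1-C/K)}$. It is also nonnegative, and vanishes at negative
arguments. Differentiability at $\lambda$ thus provides an $A\ge2$
such that
\[
E_{\rm list}(\lambda')\ge E_{\rm list}(\lambda)-(A-1)(\lambda-\lambda')
\qquad\text{for all }\lambda'\le\lambda .
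\]
Dividing the range of $M^{-1}\ln\cN$ into short intervals gives
$E_{A-1}(\lambda)=E_A(\lambda)=E_{\rm list}(\lambda)$.

Run the proof of (i) with this $A$. If $S<\lambda$, replacing $A$ by
$A-1$ in $g$, with the other parameters unchanged, increases $a$ by at
least $M(\lambda-S+\oeps)$. By (\ref{eq:smooth}) for $A-1$, the result
is still at most $M(-E+\oeps)$. Hence $S\ge\lambda-\oeps$, and the
limiting solution has $s\ge\lambda$. Every solution with $\rho=0$ has
$\Phi=0$, so $E>0$ forces $\rho>0$. Then (\ref{eq:adm}) gives
$s=\lambda$. $\square$

\medskip

In summary, we have shown that the RS ansatz, supplemented by its
entropy condition, is exact for the average error exponent of Gallager
codes with a positive fraction of dense checks, and for list decoding
at almost every list rate. This holds at every fixed connectivity
$K>C\ge2$ and every flip rate of the binary symmetric channel. In this
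setting no breaking of replica symmetry, beyond the freezing expressed
by $s=\lambda$, needs to be considered.

Several questions remain open. If admissible solutions with different
values coexist, we know that the least value is selected only when it
is ferromagnetic or attained by an endogenous solution. We have not
shown that the upper limit in (\ref{eq:Q}) is a limit. For a typical
code we obtain only a lower bound on the exponent, and the expurgated
ensemble with $\lambda=0$ is not covered.

\end{document}
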